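\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\St}{\mathbb S}
\newcommand{\F}{\mathscr F}
\newcommand{\G}{\mathscr G}
\newcommand{\LL}{\Lambda}
\newcommand{\vv}{\varepsilon}
\newcommand{\e}{\mathrm e}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\one}{\mathbf 1}

\title{\bf A Sharp Lyapunov Criterion for Almost Sure Asymptotic Stability of Markov-Switching Diffusions with Fading Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
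\maketitle

\begin{abstract}
We determine when the Lyapunov inequality $\mathscr L^{(i)}_tV\le\gamma_t+\beta_iV$ guarantees almost sure asymptotic stability of every regime-switching diffusion that satisfies it. The coefficients are locally Lipschitz, with constants that may depend on time and regime. The switching is an irreducible positive recurrent Markov chain, independent of the Brownian motion, and $\beta^+$ is integrable for its stationary law $\mu$. The necessary and sufficient condition is that $\mu(\beta)<0$ and that a series formed along stopping times of the chain always converges. For finitely many regimes the second requirement becomes $\sum_n(\int_n^{n+1}\gamma_t\dd t)^{\kappa\wedge1}<\infty$, where $\kappa$ is the Cram\'er exponent of $\beta$ along the chain. For countably many regimes and $\beta$ bounded above, we find the best condition on the sizes of these integrals, and we characterize the case in which every integrable $\gamma$ is allowed. Examples illustrate the results.
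\end{abstract}

\section{Introduction}

In a regime-switching diffusion $(X_t,\LL_t)$, a Markov chain $\LL_t$ selects at each moment the stochastic differential equation (SDE) that drives $X_t$. Such a process can be stable even when some regimes are unstable; see the monographs \cite{MY,YZ}. A common way to describe the regimes is through one Lyapunov function with
\begin{equation}\label{lyap}
\mathscr L^{(i)}_tV(x)\le\gamma_t+\beta_iV(x).
\end{equation}
Here $\mathscr L^{(i)}_t$ is the generator in regime $i$, the rates $\beta_i$ may have either sign, and the forcing $\gamma_t\ge0$ accounts for perturbations that do not vanish at the origin. The main theorem of Hu, Bao and Yuan \cite[Theorem 3.1]{HBY} treats finitely many regimes and $\gamma=0$. It says that $X_t\to0$ almost surely if the stationary average $\mu(\beta)$ is negative. For integrable $\gamma$, they state three more sufficient conditions, based on the jump rates, a principal eigenvalue and an $M$-matrix.

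When the origin is an equilibrium, the theory has been taken in several directions. These include state-dependent switching on countable sets \cite{SX,NY}, algebraic decay \cite{LS} and random impulses \cite{LCLD}. Fading additive noise in linear equations without switching is classified in \cite{ACR}. The work closest to ours is that of Berkolaiko and Rodkina \cite{BR}, on the scalar recursion $X_{n+1}=a_{n+1}X_n+S_n$. For positive i.i.d.\ multipliers with $\E\log a_n<0$ and $\E a_n^\alpha=1$, they obtained $\sum_nS_n^\alpha<\infty$ as a sufficient condition for convergence to zero, and conjectured that it is necessary. The idea of matching a power of the forcing to this exponent goes back to them. The corresponding exponent $\kappa$ for a Markov chain is known to govern the stationary tails of switching Ornstein--Uhlenbeck processes \cite{SY,BGM,AB}.

We find all forcings for which \eqref{lyap} implies almost sure asymptotic stability, and we call them admissible. To our knowledge, this was not known even for two regimes. Throughout, the chain is irreducible, positive recurrent and independent of the Brownian motion, and $\mu(\beta^+)<\infty$. Necessity always refers to the whole class of equations specified in Section \ref{s2}: if the condition fails, then some equation in the class is unstable.

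The paper is organized as follows. Section \ref{s3} gives a necessary and sufficient condition for admissibility on a finite or countable state space (Theorem \ref{main}). The case of finitely many regimes and $\gamma=0$ contains \cite[Theorem 3.1]{HBY}. In Section \ref{s4} we show that, for a finite state space, $\gamma$ is admissible exactly when
\[
\mu(\beta)<0\qquad\text{and}\qquad\sum_{n\ge0}\Big(\int_n^{n+1}\gamma_t\dd t\Big)^{\kappa\wedge1}<\infty
\]
(Theorem \ref{finite}). No monotonicity or regularity of $\gamma$ is needed. This yields the optimal decay exponent under polynomial forcing. It also shows that the jump-rate criterion \cite[Theorem 3.4]{HBY} is false as stated (Example \ref{counter}), and gives the correct replacement. Section \ref{s5} treats countable state spaces with $\beta$ bounded above (Theorem \ref{count}). The unstable equation needed for Theorem \ref{main} is constructed in the Appendix.

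\section{Problem Setup}\label{s2}

Let $W$ be an $m$-dimensional Brownian motion. Let $\LL$ be an independent right-continuous Markov chain on $\St=\{1,\dots,N\}$, $1\le N\le\infty$, with conservative $Q$-matrix $Q=(q_{ij})$. We assume that $\LL$ is irreducible, non-explosive and positive recurrent, with stationary law $\mu$. Under $\PP_i$ the chain starts at $i$, and $\PP=\sum_i\mu_i\PP_i$. Since all $\mu_i$ are positive, an event is almost sure under $\PP$ if and only if it is so under each $\PP_i$.

We write $(\G_t)$ and $(\F_t)$ for the augmented filtrations of $\LL$ and of $(\LL,W)$. Unless stated otherwise, a \emph{stopping time} is a stopping time of $(\G_t)$.

Consider the SDE in $\R^d$
\begin{equation}\label{sde}
\mathrm dX_t=b(X_t,t,\LL_t)\dd t+\sigma(X_t,t,\LL_t)\dd W_t,\qquad X_0=x_0,
\end{equation}
with Borel coefficients, and put
\[
\mathscr L^{(i)}_tV(x)=\langle\nabla V(x),b(x,t,i)\rangle+\tfrac12\operatorname{trace}\big(\sigma^T(x,t,i)\nabla^2V(x)\sigma(x,t,i)\big).
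\]
Fix real numbers $\beta_i$ with $\sum_i\mu_i\beta_i^+<\infty$, so that $\mu(\beta):=\sum_i\mu_i\beta_i\in[-\infty,\infty)$. A \emph{forcing} is a locally integrable Borel function $\gamma:\R_+\to\R_+$. Our hypotheses are the following.

\begin{enumerate}
\item[({\bf H1})] For all $i\in\St$ and $k>0$ there is a locally integrable function $\ell$ such that, for $|x|\vee|y|\le k$ and $t\ge0$,
\begin{gather*}
|b(x,t,i)-b(y,t,i)|\le\ell_t|x-y|,\qquad\|\sigma(x,t,i)-\sigma(y,t,i)\|^2\le\ell_t|x-y|^2,\\
|b(0,t,i)|+\|\sigma(0,t,i)\|^2\le\ell_t.
\end{gather*}
\item[({\bf H2})] There is $V\in C^2(\R^d;\R_+)$, vanishing exactly at $0$ and tending to infinity as $|x|\to\infty$, such that \eqref{lyap} holds for all $x,t,i$.
\end{enumerate}

Hypothesis ({\bf H1}) is weaker than its counterpart in \cite{HBY}, where the bounds are uniform in $t$ and $i$. Positivity of $V$ away from the origin is used there as well, in the appendix.

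\begin{defn}
Equation \eqref{sde} is \emph{almost surely asymptotically stable} if $\PP_i(X_t\to0)=1$ for all $x_0$ and $i$. Given $Q$ and $\beta$, a forcing $\gamma$ is \emph{admissible} if every equation \eqref{sde} that satisfies ({\bf H1}) and ({\bf H2}), in any dimensions $d$ and $m$, is almost surely asymptotically stable.
\end{defn}

The following quantities depend only on the chain and on $\beta$ and $\gamma$:
\[
A_t=\int_0^t\beta_{\LL_u}\dd u,\quad M_s=\sup_{t\ge s}\e^{A_t-A_s},\quad Y(s,t)=\int_s^t\gamma_u\e^{A_t-A_u}\dd u,\quad g_n=\int_n^{n+1}\gamma_u\dd u .
\]

\begin{lem}\label{basic}
Under {\rm({\bf H1})} and {\rm({\bf H2})}, equation \eqref{sde} has a unique global solution, and
\begin{equation}\label{cond}
\E[V(X_t)\mid\F_s\vee\G_\infty]\le\e^{A_t-A_s}V(X_s)+Y(s,t),\qquad s\le t.
\end{equation}
\end{lem}

\begin{proof}
Condition on the path of $\LL$, which has finitely many jumps on bounded intervals. Then $W$ is still a Brownian motion, and ({\bf H1}) gives a unique solution up to explosion. By It\^o's formula,
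\[
\e^{-A_t}V(X_t)-\int_0^t\gamma_u\e^{-A_u}\dd u
\]
is a supermartingale when stopped on leaving any ball. It is bounded below on bounded time intervals. As $V$ tends to infinity, there is no explosion, and Fatou's lemma gives \eqref{cond}.
\end{proof}

\begin{lem}\label{erg}
If $\mu(\beta)\ge0$, no forcing is admissible. If $\mu(\beta)<0$, then almost surely $A_t\to-\infty$ and $s\mapsto M_s$ is locally bounded. In that case, for $0<\delta<-\mu(\beta)$, the variables
\[
R_t=\sup_{0\le s\le t}\e^{A_t-A_s+\delta(t-s)},\qquad t\ge0,
\]
are tight under $\PP$.
\end{lem}

\begin{proof}
Let $\mu(\beta)\ge0$. If $N\ge2$, the values of $A$ at successive returns to a fixed state form a random walk with integrable steps of nonnegative mean. By the strong law and the Chung--Fuchs theorem, almost surely $A_t$ does not tend to $-\infty$. For $N=1$ this is obvious. Hence $\mathrm dX_t=\frac12\beta_{\LL_t}X_t\dd t$ is not stable, although it satisfies ({\bf H2}) with $V=x^2$.

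If $\mu(\beta)<0$, the first two claims follow from the ergodic theorem. For the last we use Loynes' time reversal. Extend $\LL$ to a stationary process on $\R$. Then $R_t$ has the law of $\sup_{0\le u\le t}\exp\int_{-u}^0(\beta_{\LL_s}+\delta)\dd s$, and the supremum over all $u\ge0$ is finite by the ergodic theorem.
\end{proof}

We also use L\'evy's conditional Borel--Cantelli lemma \cite{Ne}. If $D_k\in[0,1]$ is adapted to a filtration $(\mathscr H_k)$, then almost surely $\sum_kD_k$ and $\sum_k\E[D_k\mid\mathscr H_{k-1}]$ converge or diverge together.

\section{Almost Sure Asymptotic Stability}\label{s3}

In this section $N\le\infty$. Our main result is the following.

\begin{thm}\label{main}
A forcing $\gamma$ is admissible if and only if
\begin{equation}\label{avg}
\mu(\beta)<0
\end{equation}
and, for every sequence $\tau_0\le\tau_1\le\cdots$ of stopping times, each of them bounded,
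\begin{equation}\label{S}
\sum_{k\ge1}Y(\tau_{k-1},\tau_k)<\infty\qquad\text{a.s.}
\end{equation}
If $\gamma$ is not admissible, there is an unstable equation satisfying {\rm({\bf H1})} and {\rm({\bf H2})} with $d\le2$, $m=1$ and $V(x)=|x|^2$.
\end{thm}

\begin{rem}\label{only}
To interpret \eqref{S}, run the equation $y'=\beta_{\LL_t}y+\gamma_t$ and reset $y$ to zero at each $\tau_k$. The total amount removed must be finite, however the times are chosen.

The proof that $V(X_t)\to0$ uses only \eqref{cond}. It therefore applies to any continuous nonnegative $(\F_t)$-adapted process that satisfies \eqref{cond} in place of $V(X_t)$.
\end{rem}

We first make \eqref{S} uniform.

\begin{lem}\label{unif}
Assume \eqref{avg} and \eqref{S}. For each $\vv>0$ there is $r_0$ such that, for all $r\ge r_0$ and all finite strings $r\le\tau_0\le\dots\le\tau_l$ of bounded stopping times,
\begin{equation}\label{U}
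\PP\Big(\sum_{k=1}^lY(\tau_{k-1},\tau_k)\ge\vv\Big)\le\vv,\qquad\PP\big(Y(r,t)\ge\vv\text{ for some }t\ge r\big)\le\vv.
\end{equation}
Moreover, under {\rm({\bf H1})} and {\rm({\bf H2})}, $V(X_t)\to0$ in probability.
\end{lem}

\begin{proof}
If the first bound failed for arbitrarily large $r$, we could choose violating strings in successive disjoint deterministic intervals and concatenate them. With probability at least $\vv$, infinitely many strings would each contribute at least $\vv$. This contradicts \eqref{S}. For the second bound take $\tau_0=r$ and $\tau_1=T\wedge\inf\{t\ge r:Y(r,t)\ge\vv\}$, and let $T\to\infty$.

Since $Y(0,t)=\e^{A_t-A_r}Y(0,r)+Y(r,t)$ and $\vv$ is arbitrary, $Y(0,t)\to0$ a.s. By \eqref{cond}, $\E[V(X_t)\mid\G_\infty]\to0$ a.s., so $\E[1\wedge V(X_t)]\to0$.
\end{proof}

The proof below replaces the Perron--Frobenius vector of \cite{HBY} by a Snell envelope. The stopping step that turns a bound in probability into a bound in mean is modelled on elementary proofs of the Bichteler--Dellacherie theorem; see \cite{BS}.

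\begin{proof}[Proof of Theorem \ref{main}]
Necessity and the last assertion follow from the proof of Lemma \ref{erg} and the Appendix. We prove sufficiency.

\emph{Step 1: localization.} Fix $\vv\in(0,1)$. Choose $v\in(0,\vv)$ with $\PP(vM_0\ge\vv)\le\vv$. Then choose $r\ge r_0$ with $\PP(V(X_r)>v)\le\vv$, and set
\[
\rho=\inf\{t\ge r:\ v\e^{A_t-A_r}\ge\vv\ \text{ or }\ Y(r,t)\ge\vv\}.
\]
By stationarity and \eqref{U}, $\PP(\rho<\infty)\le2\vv$. For a deterministic grid $r=t_0<\dots<t_L$, define
\[
a_j=\e^{A_{t_j}-A_r},\quad G_j=a_j\one_{\{t_j<\rho\}},\quad\Delta_j=\frac{Y(t_{j-1},t_j)}{a_j},\quad Z_j=\frac{V(X_{t_j})}{a_j}\one_{\{V(X_r)\le v\}}.
\]
Then $G_j\le\vv/v$, and $Y(t_j,t_l)=a_l(\Delta_{j+1}+\dots+\Delta_l)$ for $j\le l$.

Let $U$ be the Snell envelope of $G$, given by $U_L=G_L$ and $U_j=G_j\vee\E[U_{j+1}\mid\G_{t_j}]$. It is a supermartingale with $G_j\le U_j\le\vv/v$. By backward induction,
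\begin{equation}\label{snell}
U_j=\E[G_{\theta(j)}\mid\G_{t_j}],\qquad\text{where }\theta(j)=\min\{l\ge j:U_l=G_l\}.
\end{equation}
In particular $\Delta_jU_j\le\vv$, because $\Delta_jG_l\le\vv$ for $l\ge j$.

\emph{Step 2: the weighted forcing.} Put $\theta_0=0$. For $1\le k\le L$, put $\theta_k=\theta(\theta_{k-1}+1)$ if $\theta_{k-1}<L$, and $\theta_k=L$ otherwise. Thus $\theta_L=L$, and $\theta(j)=\theta_k$ whenever $\theta_{k-1}<j\le\theta_k$.

Let $D_k=Y(t_{\theta_{k-1}},t_{\theta_k})$. Let $k^*$ be the first $k$ with $D_1+\dots+D_k\ge\vv$, or $L$ if there is none. Then $\zeta=\theta_{k^*}$ is a stopping time of $(\G_{t_j})$, and $\PP(\zeta<L)\le\vv$ by \eqref{U}. Since $\one_{\{j\le\zeta\}}\Delta_j$ is $\G_{t_j}$-measurable, \eqref{snell} gives
\begin{equation}\label{mean}
\E\sum_{j=1}^{\zeta}\Delta_jU_j=\E\sum_{j=1}^{\zeta}\Delta_jG_{\theta(j)}=\E\sum_{k=1}^{k^*}D_k\one_{\{t_{\theta_k}<\rho\}}\le2\vv.
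\end{equation}
Indeed, the terms with $k<k^*$ add up to less than $\vv$, and the last term is at most $\vv$ by the definition of $\rho$.

\emph{Step 3: a maximal inequality.} By \eqref{cond},
\[
\E[Z_j\mid\F_{t_{j-1}}\vee\G_\infty]\le Z_{j-1}+\Delta_j.
\]
By independence of $W$ and $\LL$, we also have $\E[U_j\mid\F_{t_{j-1}}]\le U_{j-1}$. Hence
\[
\E[U_jZ_j-\Delta_jU_j\mid\F_{t_{j-1}}]\le U_{j-1}Z_{j-1},
\]
so $U_jZ_j-\sum_{l=1}^j\Delta_lU_l$ is an $(\F_{t_j})$-supermartingale. Its initial value is at most $\vv$.

Let $\iota$ be the first $j$ with $V(X_{t_j})>\sqrt\vv$, or $\infty$ if there is none. Optional stopping and \eqref{mean} give $\E[U_{\iota\wedge\zeta}Z_{\iota\wedge\zeta}]\le3\vv$. On the event $\{\iota\le L,\ \zeta=L,\ \rho=\infty,\ V(X_r)\le v\}$ we have $U_\iota Z_\iota\ge V(X_{t_\iota})>\sqrt\vv$. Therefore
\[
\PP\Big(\max_{j\le L}V(X_{t_j})>\sqrt\vv\Big)\le3\sqrt\vv+4\vv .
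\]
Let the grids increase to a dense subset of $[r,\infty)$. By path continuity, the same bound holds for $\sup_{t\ge r}V(X_t)$. As $\vv$ is arbitrary, $V(X_t)\to0$ a.s. Finally, $V$ is bounded away from zero outside each neighbourhood of the origin, so $X_t\to0$ a.s.
\end{proof}

\begin{cor}\label{L1}
Every admissible forcing is integrable. If \eqref{avg} holds and $g_n=O(\e^{-cn})$ for some $c>0$, then $\gamma$ is admissible.
\end{cor}

\begin{proof}
Along deterministic partitions $(s_k)$ of $[n,n+1]$ with mesh tending to zero, $\sum_kY(s_{k-1},s_k)\to g_n$ a.s., since $A$ is continuous. For each $n$ choose a partition for which this sum is at least $g_n/2$ with probability at least $1-2^{-n}$. Then \eqref{S} and the Borel--Cantelli lemma give $\sum_ng_n<\infty$.

For the second claim, note that the series in \eqref{S} is at most $\int_0^\infty\gamma_sM_s\dd s$. Replacing $\beta$ by $\beta\vee(-r)$ with $r$ large increases $M_s$ and makes $\mu(\beta)$ finite and negative. Then $A_t=\mu(\beta)t+o(t)$, so $\log M_s=o(s)$ a.s., and the integral is finite.
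\end{proof}

To obtain a deterministic test, define
\[
\Phi_i(v)=\sup_\tau\E_i\big[1\wedge v\e^{A_\tau}\big],\qquad\Phi(v)=\sum_i\mu_i\Phi_i(v),\qquad v\ge0,
\]
where $\tau$ runs over bounded stopping times. Clearly $\Phi(cv)\le c\Phi(v)$ for $c\ge1$. Also,
\begin{equation}\label{sand}
\PP(vM_0>1)\le\Phi(v)\le\E[1\wedge vM_0],
\end{equation}
where the lower bound comes from stopping when $v\e^{A_t}\ge1$. We write $Q_p=Q+p\operatorname{diag}(\beta)$.

\begin{cor}\label{test}
Assume \eqref{avg} and $\sup_i\beta_i<\infty$. If $\sum_n\Phi(g_n)<\infty$, then $\gamma$ is admissible. If $0<p\le1$ and a vector $\xi$ satisfies, componentwise,
\begin{equation}\label{xi}
\xi\ge1,\qquad\mu(\xi)<\infty,\qquad Q_p\xi\le0,
\end{equation}
then $\Phi(v)\le\mu(\xi)v^p$, so every forcing with $\sum_ng_n^p<\infty$ is admissible.
\end{cor}

\begin{proof}
Given $(\tau_k)$, let $\tau(s)$ be the least $\tau_k$ exceeding $s$, or $\infty$ if there is none. This is a stopping time. With the convention $\e^{A_\infty}=0$, the series in \eqref{S} is at most $\sum_nJ_n$, where
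\[
J_n=\int_n^{n+1}\gamma_s\e^{A_{\tau(s)}-A_s}\dd s.
\]
Let $B=\sup_i\beta_i^+$ and $E_n=\{\e^Bg_nM_{n+1}\le1\}$. By \eqref{sand}, $\PP(E_n^c)\le\e^B\Phi(g_n)$. So almost surely $E_n$ occurs for all large $n$.

For $s\in[n,n+1]$ we have $M_s\le\e^BM_{n+1}$, and hence $g_n\e^{A_{\tau(s)}-A_s}\le1$ on $E_n$. If $g_n>0$, the Markov property at $s$, stationarity and Fatou's lemma give
\[
\E[J_n\one_{E_n}]\le\int_n^{n+1}\frac{\gamma_s}{g_n}\,\E\big[1\wedge g_n\e^{A_{\tau(s)}-A_s}\big]\dd s\le\Phi(g_n).
\]
Thus $\sum_nJ_n<\infty$ a.s., and Theorem \ref{main} applies.

Under \eqref{xi}, the process $\xi_{\LL_t}\e^{pA_t}$ is a supermartingale. This follows from Dynkin's formula up to the exit times from finite sets, and Fatou's lemma. It remains to note that $1\wedge v\e^{A_\tau}\le v^p\xi_{\LL_\tau}\e^{pA_\tau}$.
\end{proof}

\section{Almost Sure Asymptotic Stability: Finite State Space}\label{s4}

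For $N<\infty$, let $-\eta_p$ be the Perron--Frobenius eigenvalue of $Q_p$. It has a strictly positive right eigenvector. The function $p\mapsto\eta_p$ is concave and continuous, $\eta_0=0$, and its derivative at $0$ is $-\mu(\beta)$; see \cite[Chapter XI]{As} and \cite{BGM}. Under \eqref{avg} we can therefore define the Cram\'er exponent
\[
\kappa=\sup\{p>0:\eta_p>0\}\in(0,\infty].
\]
Then $\eta_p>0$ for $0<p<\kappa$, and $\eta_\kappa=0$ if $\kappa$ is finite.

\begin{thm}\label{finite}
Let $N<\infty$. A forcing $\gamma$ is admissible if and only if $\mu(\beta)<0$ and
\begin{equation}\label{series}
\sum_{n\ge0}g_n^{\kappa\wedge1}<\infty.
\end{equation}
If $\mu(\beta)<0$, $\kappa\le1$ and \eqref{series} fails, then every solution of the scalar equation
\begin{equation}\label{OU}
\mathrm dX_t=\tfrac12\beta_{\LL_t}X_t\dd t+\sqrt{\gamma_t}\dd W_t
\end{equation}
satisfies $\limsup_{t\to\infty}|X_t|=\infty$ a.s.
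\end{thm}

\begin{rem}
Equation \eqref{OU} satisfies ({\bf H2}) with $V=x^2$. For $\kappa\le1$ it is thus either almost surely convergent to zero or almost surely unbounded, according to \eqref{series}. This is a regime-switching analogue of the conjecture in \cite{BR}.

For bounded $\gamma$, equation \eqref{OU} also meets the uniform regularity assumptions of \cite{HBY}. When $\kappa>1$, necessity relies instead on the equation in the Appendix, whose Lipschitz constants need not be bounded in time.
\end{rem}

The main point is the next lemma, which we also need for $N=\infty$.

\begin{lem}\label{div}
Let $N\le\infty$, $\mu(\beta)<0$ and $0<p\le1$. Suppose that for each $i$ there are constants $c_i,C_i>0$ with
\begin{equation}\label{tail}
c_ix^{-p}\le\PP_i(M_0>x)\le C_ix^{-p},\qquad x\ge1.
\end{equation}
If $\sum_ng_n^p=\infty$, then every solution of \eqref{OU} is almost surely unbounded.
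\end{lem}

\begin{proof}
Put
\[
\Gamma_t=1+\int_0^t\gamma_s\e^{-A_s}\dd s,\qquad H_t=\e^{A_t}\Gamma_t=\e^{A_t}+Y(0,t),\qquad h_t=\sup_{u\ge t}\e^{A_u}.
\]
Given $\LL$, the solution $X_t$ is Gaussian with variance $Y(0,t)$. If these variances are unbounded, then $\PP(\sup_t|X_t|\le K\mid\G_\infty)=0$ for every $K$. As $\e^{A_t}\to0$, it suffices to show that $H$ is a.s.\ unbounded.

Fix $K>1$ and let $\rho=\inf\{t:H_t\ge K\}$. Suppose, for a contradiction, that $\PP(\rho=\infty)=2\vv>0$. By Lemma \ref{erg}, there are a finite set $F\subset\St$ and $r<\infty$ such that
\begin{equation}\label{typ}
\PP(\rho=\infty,\ \LL_t\in F,\ R_t\le r)\ge\vv\qquad\text{for all }t.
\end{equation}
By \eqref{tail}, there are $L>1$ and $c>0$ with $\PP_i(x<M_0\le Lx)\ge cx^{-p}$ for $i\in F$ and $x\ge1$.

Note that $H_tM_t=\Gamma_th_t$. If $t<\rho$, then $\Gamma_t\e^{A_u}\le H_u\le K$ for all finite $u\in[t,\rho]$. So $t<\rho$ and $\Gamma_th_t>K$ together force $\rho<\infty$ and $h_t=h_\rho$. Since $\mathrm d\log\Gamma_t=\gamma_tH_t^{-1}\dd t$, we obtain the pathwise bound
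\[
\int_0^\rho\frac{\gamma_t}{H_t}\one_{\{K<H_tM_t\le KL\}}\dd t\le\one_{\{\rho<\infty\}}\int_0^\rho\one_{\{K<\Gamma_th_\rho\le KL\}}\dd\log\Gamma_t\le\log L.
\]
Take expectations and apply the Markov property at time $t$, with $x=K/H_t$. This gives
\begin{equation}\label{key}
\E\int_0^\rho\gamma_tH_t^{p-1}\one_{\{\LL_t\in F\}}\dd t\le c^{-1}K^p\log L.
\end{equation}

We pass to a deterministic integral in the manner of Jeulin's lemma. Let $y$ solve $y'=-\delta y+\gamma$ with $y_0=1$, where $\delta$ is as in Lemma \ref{erg}. Then $H_t\le R_ty_t$. As $p\le1$, \eqref{typ} shows that the left side of \eqref{key} is at least $\vv r^{p-1}\int_0^\infty\gamma_ty_t^{p-1}\dd t$. So this integral is finite.

Integrating $(y^p)'=-\delta py^p+p\gamma y^{p-1}$ now gives $\int_0^\infty y_t^p\dd t<\infty$. But $y_t\ge\e^{-2\delta}g_n$ for $t\in[n+1,n+2]$. Hence $\sum_ng_n^p<\infty$, a contradiction.
\end{proof}

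\begin{proof}[Proof of Theorem \ref{finite}]
By Lemma \ref{erg} we may assume $\mu(\beta)<0$. Let $p=\kappa\wedge1$, and let $\xi\ge1$ be a Perron--Frobenius eigenvector of $Q_p$. Then $Q_p\xi=-\eta_p\xi\le0$, and Corollary \ref{test} proves sufficiency. If $\kappa\ge1$, necessity is Corollary \ref{L1}.

Let $\kappa\le1$. Then $\xi_{\LL_t}\e^{\kappa A_t}$ is a martingale, and the classical Lundberg argument applies. For $x\ge1$, stop it at $\tau=\inf\{t:\e^{A_t}>x\}$. The stopped martingale is bounded and tends to zero on $\{\tau=\infty\}$, so
\[
\xi_i=x^\kappa\,\E_i[\xi_{\LL_\tau};\,M_0>x].
\]
This gives \eqref{tail} with $p=\kappa$, and Lemma \ref{div} completes the proof.
\end{proof}

For a reversible chain, $\eta_1$ is the principal eigenvalue
\[
\lambda_0=\min\Big\{\tfrac12\sum_{i,j}\mu_iq_{ij}(f_j-f_i)^2-\sum_i\mu_i\beta_if_i^2:\ \sum_i\mu_if_i^2=1\Big\}.
\]
By \cite[Theorem 4.1]{HBY}, $\lambda_0>0$ makes every integrable forcing admissible. The next corollary adds the boundary case and the converse.

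\begin{cor}\label{allL1}
Let $N<\infty$. Every integrable forcing is admissible if and only if $\mu(\beta)<0$ and $\eta_1\ge0$. For a reversible chain, this holds if and only if $\lambda_0\ge0$ and $\beta\not\equiv0$.
\end{cor}

\begin{proof}
Under \eqref{avg}, $\eta_1\ge0$ is equivalent to $\kappa\ge1$. If $\kappa<1$, the integrable forcing $(1+t)^{-1/\kappa}$ violates \eqref{series}. This proves the first claim.

In the reversible case, $\lambda_0\ge0$ gives $\mu(\beta)\le0$, by taking $f\equiv1$. If also $\mu(\beta)=0$, then $f\equiv1$ is a minimizer. It is then an eigenvector of $Q_1$ with eigenvalue $0$, which means $\beta\equiv0$.
\end{proof}

\begin{cor}\label{rate}
Let $N<\infty$, $\mu(\beta)<0$, $\gamma_t=(1+t)^{-a}$ and $\theta\ge0$. Then $t^\theta V(X_t)\to0$ a.s., for all equations and functions $V$ satisfying {\rm({\bf H1})} and {\rm({\bf H2})} and all initial data, if and only if
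\[
\theta<a-\frac1{\kappa\wedge1}.
\]
\end{cor}

\begin{proof}
Suppose the inequality holds. Choose $0<p<\kappa\wedge1$ with $(a-\theta)p>1$. Then choose $c\ge1$ so large that $\mu(\beta)+\theta/c<0$ and $\eta_p>p\theta/c$. The weight $w_t=(c+t)^\theta$ satisfies $w_t\le w_s\e^{\theta(t-s)/c}$ for $s\le t$. So $w_tV(X_t)$ satisfies \eqref{cond} with rates $\beta_i+\theta/c$ and forcing $w_t\gamma_t$. The Cram\'er exponent of these rates exceeds $p$, so this forcing is admissible for them. Theorem \ref{main} and Remark \ref{only} give $w_tV(X_t)\to0$ a.s.

If the inequality fails, then $(1+t)^{\theta-a}$ is not admissible. Let $\widetilde X$ be a solution that does not converge to zero almost surely, for an equation with this forcing and $V=|x|^2$. By It\^o's formula, $X_t=(1+t)^{-\theta/2}\widetilde X_t$ solves an equation satisfying ({\bf H1}) and ({\bf H2}) with $\beta$, $\gamma$ and the same $V$. For it, $t^\theta|X_t|^2$ does not tend to zero almost surely.
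\end{proof}

\begin{exa}\label{counter}
Let $N=2$, $q_{12}=5$, $q_{21}=4$ and $\beta=(3,-3)$. Then $\mu=(4/9,5/9)$ and $\mu(\beta)=-1/3$. The matrix $Q_p$ has trace $-9$ and determinant $3p(1-3p)$, so $\kappa=1/3$. By Theorem \ref{finite}, the solution of
\[
\mathrm dX_t=\tfrac12\beta_{\LL_t}X_t\dd t+(1+t)^{-a/2}\dd W_t
\]
tends to zero a.s.\ if $a>3$, and is a.s.\ unbounded if $a\le3$.

For $a=2$ the forcing is integrable and $\min\{-q_{ii}/\beta_i:\beta_i>0\}=5/3>1$. All hypotheses of \cite[Theorem 3.4 and Corollary 3.5]{HBY} hold, but their conclusion fails. The reason is that this minimum bounds $\kappa$ from above, whereas the argument there needs a bound from below. Corollary \ref{allL1} gives the correct condition.
\end{exa}

\section{Almost Sure Asymptotic Stability: Countable State Space}\label{s5}

The criterion in \cite[Theorem 5.1]{HBY} requires bounded jump rates and a certain nonsingular $M$-matrix. The last diagonal entry of that matrix is $-\sup_i\beta_i$, so the criterion applies only when $\sup_i\beta_i<0$. The next theorem allows unbounded jump rates and infinitely many unstable regimes.

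\begin{thm}\label{count}
Let $N\le\infty$, $\sup_i\beta_i<\infty$ and $\mu(\beta)<0$.
\begin{enumerate}
\item[\rm(i)] Let $a_1,a_2,\dots>0$. Every forcing whose nonzero $g_n$ are, in order, $a_1,a_2,\dots$ is admissible if and only if $\sum_k\Phi(a_k)<\infty$.
\item[\rm(ii)] Let $0<p<1$. Every forcing with $\sum_ng_n^p<\infty$ is admissible if and only if
\begin{equation}\label{weak}
\sup_{x>0}x^p\,\PP(M_0>x)<\infty.
\end{equation}
\item[\rm(iii)] Let $0<p<1$. Suppose that \eqref{weak} holds and that $\liminf_{x\to\infty}x^p\PP_o(M_0>x)>0$ for some state $o$. Then $\gamma$ is admissible if and only if $\sum_ng_n^p<\infty$.
\item[\rm(iv)] The admissible forcings are exactly the integrable ones if and only if \eqref{xi} has a solution with $p=1$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) Sufficiency is Corollary \ref{test}. Suppose $\sum_k\Phi(a_k)=\infty$. For each $k$, choose a finite set $F_k\subset\St$, stopping times $\sigma_{k,j}$ bounded by a constant $T_k$, and $w_k\in(0,1]$, such that $\sum_{j\in F_k}\mu_j\Phi_j(a_k)\ge\Phi(a_k)/2$ and
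\[
\E_j\big[1\wedge a_k\e^{A_{\sigma_{k,j}}}\big]\ge\tfrac12\Phi_j(a_k),\qquad w_k(|q_{jj}|+|\beta_j|)\le\log2,\qquad j\in F_k.
\]
Put $r_0=0$. Recursively choose an integer $n_k>r_{k-1}$ and put $r_k=n_k+1+T_k$. Since $\PP_i(\LL_t=j)\to\mu_j$, we can take $n_k$ so large that, with probability at least $1-2^{-k}$,
\begin{equation}\label{mix}
\PP(\LL_{n_k}=j\mid\G_{r_{k-1}})\ge\mu_j/2\qquad\text{for all }j\in F_k.
\end{equation}

Let $\gamma=a_k/w_k$ on $[n_k,n_k+w_k)$, and $\gamma=0$ elsewhere. If $\LL_{n_k+w_k}=j\in F_k$, define $\tau_k$ by applying the rule $\sigma_{k,j}$ from time $n_k+w_k$ on. Otherwise put $\tau_k=n_k+w_k$. Then $D_k=1\wedge Y(n_k,\tau_k)$ is $\G_{r_k}$-measurable.

Given $\LL_{n_k}=j\in F_k$, the chain stays at $j$ until $n_k+w_k$ with probability at least $1/2$. When it does, $Y(n_k,n_k+w_k)\ge a_k/2$. Thus $\E[D_k\mid\G_{n_k}]\ge\Phi_j(a_k)/8$ on $\{\LL_{n_k}=j\}$. By \eqref{mix}, almost surely $\E[D_k\mid\G_{r_{k-1}}]\ge\Phi(a_k)/32$ for all large $k$. L\'evy's lemma gives $\sum_kD_k=\infty$ a.s. So the sequence $n_1\le\tau_1\le n_2\le\tau_2\le\cdots$ violates \eqref{S}.

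Before proving the other parts, we note that for $0<p\le1$,
\begin{equation}\label{equiv}
\text{all forcings with }\textstyle\sum_ng_n^p<\infty\text{ are admissible}\iff\sup_{v>0}v^{-p}\Phi(v)<\infty .
\end{equation}
Corollary \ref{test} gives one direction. For the other, suppose that $\Phi(v_l)\ge2^lv_l^p$ with $v_l>0$, for $l\ge1$. Then $v_l^p\le2^{-l}$. Form $(a_k)$ by repeating each $v_l$ exactly $\lceil2^{-l}v_l^{-p}\rceil$ times. Then $\sum_ka_k^p<\infty$ and $\sum_k\Phi(a_k)=\infty$, and (i) applies.

(ii) This follows from \eqref{equiv}, \eqref{sand} and the identity $\E[1\wedge vM_0]=\int_0^1\PP(M_0>u/v)\dd u$.

(iii) Sufficiency is (ii). The upper bound in \eqref{tail} follows from $\PP_i\le\PP/\mu_i$. For the lower bound, use
\[
\PP_i(M_0>x)\ge\PP_i(\LL_1=o,\ A_1>-r)\,\PP_o(M_0>x\e^r),
\]
where the first factor is positive for large $r$. Lemma \ref{div} gives necessity.

(iv) Sufficiency follows from Corollaries \ref{L1} and \ref{test}. Conversely, suppose that all integrable forcings are admissible. As $v\downarrow0$, the ratio $\Phi_i(v)/v$ increases to $\xi_i:=\sup_\tau\E_i\e^{A_\tau}\ge1$. By \eqref{equiv} and monotone convergence, $\mu(\xi)<\infty$.

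Let $F$ be a finite set containing $i$. Waiting until time $t$, and then using an almost optimal rule for the state reached, shows that
\[
\xi_i\ge\sum_{j\in F}\xi_j\,\E_i[\e^{A_t};\LL_t=j]\ge\e^{(q_{ii}+\beta_i)t}\xi_i+t\sum_{j\in F\setminus\{i\}}q_{ij}\xi_j+o(t)
\]
as $t\downarrow0$. The second inequality keeps only the paths with at most one jump. Subtract $\xi_i$, divide by $t$, and let $t\downarrow0$ and then $F\uparrow\St$. We get $Q_1\xi\le0$.
\end{proof}

In our next example every regime but one has $\beta_i>0$.

\begin{exa}
Let $N=\infty$, $q_{i,i+1}=1$ and $q_{i+1,i}=4$, with no other jumps. Let $\beta_1=-c$ and $\beta_i=1$ for $i\ge2$. Then $\mu_i=3\cdot4^{-i}$, and \eqref{avg} means $c>1/3$. For such $c$, a forcing is admissible if and only if $\sum_ng_n^p<\infty$, where
\[
p=\frac{3c-1}{c(1+c)}\quad\text{if }\tfrac13<c<1,\qquad\qquad p=1\quad\text{if }c\ge1.
\]

To see this, put $z=\min\{2,4c/(1+c)\}$ and $\xi_i=z^{i-1}$. Then $z+4/z=5-p$ and $z-1\le pc$, with equality when $c<1$. So \eqref{xi} holds, and Theorem \ref{count}(iv) settles the case $c\ge1$.

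For $c<1$ we have $p<1$, and \eqref{weak} follows from Corollary \ref{test} and \eqref{sand}. The increment of $A$ between returns to state $1$ is $T'-cT$. Here $T$ is standard exponential and $T'$ is an independent passage time from $2$ to $1$. For $u\le1$, $\E\e^{uT'}$ is the smaller root of $f^2-(5-u)f+4=0$. Hence
\[
\E\e^{p(T'-cT)}=\frac z{1+pc}=1,\qquad\E\e^{T'-cT}<\infty.
\]
By the Cram\'er--Lundberg theorem \cite[Chapter XIII]{As}, the maximum of a nonlattice random walk with such steps exceeds $\log x$ with probability asymptotic to $Cx^{-p}$, where $C>0$. So Theorem \ref{count}(iii) applies with $o=1$.
\end{exa}

The last example shows that, for $N=\infty$, no criterion that uses only the nonzero values $g_n$ can replace \eqref{S}.

\begin{exa}
Let $q_{1i}=i^{-3}$, $q_{i,i-1}=1$ and $\beta_i=1$ for $i\ge2$, with no other jumps. Then $\mu_i=\mu_1\sum_{l\ge i}l^{-3}$ for $i\ge2$. Choose $\beta_1$ so that \eqref{avg} holds.

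From state $i$, the time needed to reach $1$ is a sum of $i-1$ independent standard exponentials. Therefore $\PP(\log M_0>y)\ge c/y$ for $y\ge1$, with some $c>0$. The forcing $\e^{-t}$ is admissible by Corollary \ref{L1}, and yet $\sum_n\Phi(g_n)=\infty$ by \eqref{sand}. By Theorem \ref{count}(i), some forcing with the same sequence of nonzero $g_n$ is not admissible.
\end{exa}

\appendix
\section{Appendix}

We prove that \eqref{S} is necessary. Assume \eqref{avg}, and suppose that for some sequence $(\tau_k)$ the series in \eqref{S} diverges with probability greater than $\vv>0$. We construct an unstable equation in $\R^2$. Its first coordinate records the past of the chain. Its second coordinate accumulates the forcing and receives short bursts of multiplicative noise at times read from that record.

\medskip\noindent
{\bf Step 1: reduction to a deterministic grid.}
Call a stopping time $\tau$ \emph{elementary} if it takes finitely many values and each event $\{\tau\le t\}$ depends only on the values of $\LL$ at finitely many times strictly before $t$.

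Every bounded stopping time $\tau\ge r$ is a limit in probability of elementary ones that exceed $r$. Indeed, let $\tau^h=h(\lfloor\tau/h\rfloor+1)$. For $t\in h\mathbb N$, the event $\{\tau^h\le t\}=\{\tau<t\}$ belongs, up to null sets, to $\sigma(\LL_s:s<t)$. Approximate it by a cylinder event $C_t$ of that $\sigma$-field. Then stop at the first grid point $t>r$ at which $C_t$ occurs, or at a fixed upper bound for $\tau^h$ if that comes earlier. Taking running maxima keeps a finite string of such approximations ordered and elementary.

Fix $r\ge0$. On the event of divergence we have $\tau_k\to\infty$, because the series is at most $\int_0^{\sup_k\tau_k}\gamma_sM_s\dd s$. So for some $l$, the times $\sigma_k=\tau_k\vee r$ satisfy
\begin{equation}\label{block}
\PP\Big(\sum_{k=1}^lY(\sigma_{k-1},\sigma_k)>1\Big)>\vv.
\end{equation}
As $Y$ is continuous, \eqref{block} also holds for some elementary times $r<\sigma_0\le\dots\le\sigma_l$.

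These times depend on the chain before time $r$ only through a finite vector $\Xi$ of its values. Given $\LL_r$, the vector $\Xi$ is independent of $(\LL_t)_{t\ge r}$. For each value of $\LL_r$, replace $\Xi$ by a fixed value for which the conditional probability of the event in \eqref{block} is at least its average. This preserves \eqref{block}. The string now involves only finitely many deterministic times, as observation times or as possible values, and they all lie in some interval $[r,r']$.

Repeat the construction on successive disjoint intervals tending to infinity. List $0$ and all the deterministic times involved as $0=t_0<t_1<\cdots$. Put $f_j=1$ if one of the constructed stopping times equals $t_j$, and $f_j=0$ otherwise. Then $f_j$ is a function of $(\LL_{t_0},\dots,\LL_{t_{j-1}})$. Let $j_0<j_1<\cdots$ be the indices with $f_j=1$. With probability at least $\vv$, infinitely many of the events in \eqref{block} occur, and then
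\begin{equation}\label{gdiv}
\sum_{k\ge1}Y(t_{j_{k-1}},t_{j_k})=\infty .
\end{equation}

\medskip\noindent
{\bf Step 2: the equation.}
Choose integers $N_j$ and put $B_j=\max\{|\beta_i|:i\in\St,\ i\le N_j\}$. Then choose $w_j>0$ with $2w_j<t_{j+1}-t_j$ and $B_jw_j\le\log2$. Write
\[
I_j=[t_j,t_j+w_j),\qquad I_j'=[t_j+w_j,t_j+2w_j),\qquad I=\bigcup_jI_j.
\]
Take the $N_j$ large enough, and then the $w_j$ small enough, that with probability greater than $1-\vv$ the following hold for all $j$:
\begin{equation}\label{good}
\LL\le N_j\text{ on }[t_j,t_{j+1}],\qquad\LL\text{ is constant on }I_j\cup I_j',\qquad\int_{I_j}\gamma_sM_s\dd s\le2^{-j}.
\end{equation}
This is possible by non-explosion, right-continuity and Lemma \ref{erg}. The event $\Omega_0\in\G_\infty$ on which \eqref{gdiv} and \eqref{good} both hold has positive probability.

For $t\in[t_j,t_{j+1})$, set
\[
B(t)=B_j,\qquad a(t,i)=(B_j\vee|\beta_i|)+i\,\pi^jw_j^{-1}\one_{I_j'}(t).
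\]
Let $\Theta$ solve $\Theta'_t=-a(t,\LL_t)\Theta_t$ with $\Theta_0=1$. On $\Omega_0$,
\[
\Theta_t\exp\int_0^tB(u)\dd u=\exp\Big(-\sum_{l<j}\pi^l\LL_{t_l}\Big),\qquad t\in I_j.
\]
The right side takes finitely many values on $\Omega_0$. As $\pi$ is transcendental, it determines $(\LL_{t_l})_{l<j}$, and hence $f_j$. So there is a Lipschitz function $\chi_j:\R\to[0,1]$ that sends each of these values to the corresponding $f_j$.

Choose $S_j>0$ so large that $\mathcal E^j_t=\exp(2S_jW_t-2S_j^2t)$ satisfies $\PP(\sup_{t\ge w_j}\mathcal E^j_t\ge1)\le2^{-j}$. Since $\PP(\sup_{t\ge0}\mathcal E^j_t\ge z)=1\wedge z^{-1}$, we have
\begin{equation}\label{burst}
\PP\Big(\sup_{t\le w_j}\mathcal E^j_t\ge z\Big)\ge(1\wedge z^{-1})-2^{-j},\qquad z>0.
\end{equation}
Put $s(t,u)=S_j\chi_j\big(u\exp\int_0^tB\big)$ for $t\in I_j$, and $s(t,u)=0$ for $t\notin I$. Define $X=(\Theta,Z)$, with $X_0=(1,0)$, by
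\begin{align*}
\mathrm d\Theta_t&=-a(t,\LL_t)\Theta_t\dd t,\\
\mathrm dZ_t&=\tfrac12\big(\beta_{\LL_t}-s(t,\Theta_t)^2\big)Z_t\dd t+\big(s(t,\Theta_t)Z_t+\sqrt{\gamma_t}\,\one_{\{t\notin I\}}\big)\dd W_t .
\end{align*}
This equation has the form \eqref{sde} and satisfies ({\bf H1}). The two noise terms never act at the same time, so
\[
\mathscr L^{(i)}_t|x|^2=-2a(t,i)x_1^2+\beta_ix_2^2+\gamma_t\one_{\{t\notin I\}}\le\gamma_t+\beta_i|x|^2.
\]
Thus ({\bf H2}) holds with $V=|x|^2$.

\medskip\noindent
{\bf Step 3: instability.}
Condition on a path of $\LL$ in $\Omega_0$. Then $s(t,\Theta_t)=S_jf_j$ on $I_j$. Put
\[
D_k=\int_{[t_{j_{k-1}},t_{j_k}]\setminus I}\gamma_u\exp\big(A_{t_{j_k}}-A_u\big)\dd u.
\]
By \eqref{gdiv} and the last bound in \eqref{good}, $\sum_kD_k=\infty$.

Let $\mathscr H_k$ be generated by $W$ up to time $t_{j_k}+w_{j_k}$. Given $\mathscr H_{k-1}$, the variable $Z_{t_{j_k}}$ is Gaussian with variance $D_k$. Whatever its mean, $Z_{t_{j_k}}^2\ge D_k$ with conditional probability greater than $1/4$. For $j=j_k$ and $t\in[t_j,t_j+w_j]$,
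\[
Z_t^2=Z_{t_j}^2\,\e^{A_t-A_{t_j}}\exp\big(2S_j(W_t-W_{t_j})-2S_j^2(t-t_j)\big),\qquad\e^{A_t-A_{t_j}}\ge\tfrac12.
\]
By \eqref{burst}, the event $E_k=\{\sup_{t\in I_{j_k}}|Z_t|\ge1\}\in\mathscr H_k$ satisfies
\[
\PP(E_k\mid\mathscr H_{k-1})\ge\tfrac14\Big(\big(1\wedge\tfrac12D_k\big)-2^{-j_k}\Big).
\]
These lower bounds have an infinite sum. By L\'evy's lemma, infinitely many $E_k$ occur. Hence $\limsup_{t\to\infty}|X_t|\ge1$ almost surely on $\Omega_0$, and $\gamma$ is not admissible. This completes the proof of Theorem \ref{main}. \qed

\end{document}
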